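\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}

\title{A short proof that distributed coding has bounded sum rate\\ in dense sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary, mean-square continuous Gaussian field on $[0,1]$, drawn afresh at each time, is observed by $N$ equally spaced sensors that encode their samples separately. Kashyap, Lastras-Monta\~no, Xia and Liu proved that, at any fixed positive mean square error, Berger--Tung coding with a white Gaussian test channel has a sum rate that stays bounded as $N$ grows. We give a short proof for the same scheme. If a quantizer with $M$ outputs approximates the samples to half the target distortion, then the sum rate $S$ satisfies $S\le\log M+S/2$, and by continuity $M$ need not depend on $N$. No estimator has to be designed, and no growth estimate for the test channel noise is needed. The same argument shows that $S$ is at most twice the rate of centralized coding at half the distortion.
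\end{abstract}

\section{Introduction}

Consider a line of sensors that measure a random field and report to a fusion center over a shared link. Adding sensors adds samples, but it also makes neighboring samples more alike. The network can be made arbitrarily dense only if the sensors, without talking to one another, can keep their total rate bounded.

Marco, Duarte-Melo, Liu and Neuhoff~\cite{marco} showed that the total rate diverges when every sample passes through a fixed scalar quantizer, even if ideal distributed lossless coding follows. Kashyap, Lastras-Monta\~no, Xia and Liu~\cite{dcc,klxl} showed that it stays bounded under distributed lossy coding with a Gaussian test channel. This is their main result,~\cite[Proposition~1]{klxl}. They also gave a scheme in which the sensors take turns~\cite[Section~4]{klxl}. That scheme has bounded rate for elementary reasons, but its analysis does not bound the rate of the first one. Neuhoff and Pradhan~\cite{np} treated fields on the whole line by spectral methods. Liu and Ulukus~\cite{lu} showed that distributed and centralized coding have distortion-rate functions of the same order, under Lipschitz conditions and polynomial decay of the Karhunen--Lo\`eve eigenvalues.

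The proof in~\cite{klxl} rests on a lemma stating that the variance $p$ of the test channel noise may grow linearly with $N$. To prove it, the authors construct a local estimator, compute its error, tune its gain and pass to a limit. A capacity bound then turns the lemma into a bound on the rate.

We show that this lemma can be bypassed. We apply the capacity bound to the error of a fixed quantizer instead of to the samples themselves. The resulting term is at most half of the rate that we are trying to bound, whatever $p$ is, and so it can be absorbed.

Section~\ref{sec:dsc} contains the whole proof. The remaining sections are not needed for it. Section~\ref{sec:ref} compares the scheme with centralized coding and gives an explicit constant, Section~\ref{sec:p2p} revisits the turn-taking scheme, and Section~\ref{sec:num} evaluates the constants for two fields.

\subsection{Problem statement}

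\subsubsection{Model for the spatial process}
The fields $X^{(1)},X^{(2)},\dots$ seen at successive times are independent copies of a centered stationary Gaussian process $\{X(s),\,s\in[0,1]\}$ of unit variance. Its autocorrelation $\rho(\tau)=\E[X(s)X(s+\tau)]$ is continuous at $0$. These assumptions hold throughout. In~\cite{klxl}, $\rho$ is also required to be non-increasing near $0$, which we do not need.

\subsubsection{Assumptions on the sensor network}
Sensor $k$ is located at $s_k=(2k-1)/(2N)$, for $1\le k\le N$. It maps its own samples from times $1,\dots,m$ to one of at most $e^{mR_k}$ messages. Logarithms are natural, so $R_k$ is in nats per unit time. The fusion center receives all $N$ messages and outputs fields $\tilde X^{(1)},\dots,\tilde X^{(m)}$. The codes may depend on $\rho$.

\subsubsection{Error criterion and sum rate}
The field distortion and the sample distortion of a code are
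\begin{align*}
J(m)&=\frac1m\sum_{i=1}^m\int_0^1\E\big(X^{(i)}(s)-\tilde X^{(i)}(s)\big)^2\,ds,\\
J'(m)&=\frac1{mN}\sum_{i=1}^m\sum_{k=1}^N\E\big(X^{(i)}(s_k)-\tilde X^{(i)}(s_k)\big)^2 .
\end{align*}
Given $D_{net}>0$, the goal is to have
\begin{equation}\label{eq:goal}
\limsup_{m\to\infty}J(m)\le D_{net}
\end{equation}
for all large $N$, with $\sum_kR_k$ bounded and each $R_k$ of order at most $1/N$.

\subsection{Contributions}

\begin{enumerate}
\item We prove~\cite[Proposition~1]{klxl}, for the same scheme, from two standard inequalities and a crude quantizer. The bound on the sum rate holds for every $N$. As in~\cite{klxl}, the Berger--Tung theorem is quoted only to interpret a mutual information as a coding rate. It gives no control over the dependence on $N$.
\item The same argument bounds the sum rate at sample distortion $D$ by $D/(D-\delta)$ times the centralized rate at any sample distortion $\delta\in(0,D)$.
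\end{enumerate}

Neither of the two inequalities, which are the two halves of~\eqref{eq:sandwich} below, is ours. The upper bound is Zamir's rate-loss argument~\cite{zamir}. It is used in~\cite[Section~3.2]{klxl}, in combination with the growth lemma. The lower bound is the Gaussian case of a consequence of the I-MMSE relation of Guo, Shamai and Verd\'u~\cite{gsv}. Zadik~\cite{zadik} has recently used related comparisons between estimation error and rate-distortion functions for a different purpose. Our contribution is the observation that the two inequalities together already imply the theorem.

\section{Distributed coding}\label{sec:dsc}

\subsection{Encoding and decoding}

We first recall the scheme of~\cite{klxl}. Write $X_k=X(s_k)$ and $\bX=(X_1,\dots,X_N)$. The test channel is $\bU=\bX+\bZ$, where $\bZ\sim\mathcal N(0,pI)$ is independent of the field and $p>0$. Call a rate vector \emph{achievable at sample distortion $D$} if, for every $\epsilon>0$ and all large $m$, there is a code with rates $R_k+\epsilon$ and $J'(m)\le D+\epsilon$.

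\begin{thm}[Berger--Tung inner bound, Gaussian form~\cite{berger,tung,vis}]\label{thm:bt}
If $\sum_{k\in A}R_k\ge I(\bX_A;\bU_A\mid\bU_{A^c})$ for every $A\subseteq\{1,\dots,N\}$, then $(R_1,\dots,R_N)$ is achievable at sample distortion $D=\frac1N\E\|\bX-\E[\bX\mid\bU]\|^2$.
\end{thm}

Let $\lambda_1,\dots,\lambda_N\ge0$ be the eigenvalues of the covariance matrix of $\bX$. In its eigenbasis the test channel splits into independent scalar channels, so
\begin{equation}\label{eq:eig}
D=\frac1N\sum_j\frac{\lambda_jp}{\lambda_j+p},\qquad
I(\bX;\bU)=\frac12\sum_j\log\Big(1+\frac{\lambda_j}{p}\Big).
\end{equation}
As $p$ runs over $(0,\infty)$, the first expression increases continuously from $0$ to $1$. Each $D\in(0,1)$ therefore determines one value of $p$, called $p_{\max}$ in~\cite{klxl}. We always use this value, and we write
\[
S_N(D)=I(\bX;\bU)=h(\bU)-h(\bZ).
\]
By~\eqref{eq:eig}, $S_N(D)$ is finite and decreasing in $D$. It is the sum rate of the scheme, and it can be divided among the sensors as
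\begin{equation}\label{eq:rates}
R_k=h(U_k\mid U_1,\dots,U_{k-1})-h(Z_k)\le\frac12\log\Big(1+\frac1p\Big)\le\frac1{2p}.
\end{equation}
Indeed, these rates add up to $S_N(D)$ by the chain rule. They satisfy the constraints of Theorem~\ref{thm:bt}, because conditioning each term also on $\bU_{A^c}$ gives $\sum_{k\in A}R_k\ge h(\bU_A\mid\bU_{A^c})-h(\bZ_A)=I(\bX_A;\bU_A\mid\bU_{A^c})$.

\subsection{Reconstructing the continuous field}

As in~\cite{klxl}, the fusion center sets $\tilde X(s)=\rho(s-s_k)\tilde X(s_k)$, where $s_k$ is the sensor nearest to $s$. The error at $s$ is then
\[
\big[X(s)-\rho(s-s_k)X(s_k)\big]+\rho(s-s_k)\big[X(s_k)-\tilde X(s_k)\big].
\]
The first bracket has variance $1-\rho^2(s-s_k)$, and $|\rho|\le1$. The triangle inequality in $L^2$, taken over space, time and the randomness, gives
\begin{equation}\label{eq:interp}
\sqrt{J(m)}\le\sqrt{\eta_N}+\sqrt{J'(m)},\qquad
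\eta_N=\sup_{|\tau|\le1/(2N)}\big(1-\rho^2(\tau)\big)\to0 .
\end{equation}
Thus any fixed sample distortion below $D_{net}$ ensures~\eqref{eq:goal} once $N$ is large.

\subsection{Sum rate}

\begin{lem}\label{lem:absorb}
Let $0<\delta<D<1$. Let $\bV$ be a random vector such that $(\bX,\bV)$ is independent of $\bZ$ and $\E\|\bX-\bV\|^2\le N\delta$. Then
\begin{equation}\label{eq:sandwich}
\frac{ND}{2p}\;\le\;S_N(D)\;\le\;I(\bX;\bV)+\frac{N\delta}{2p},
\end{equation}
and consequently $S_N(D)\le I(\bX;\bV)+\frac{\delta}{D}\,S_N(D)$.
\end{lem}

\begin{proof}
For the lower bound, apply $x/(1+x)\le\log(1+x)$ to each $x=\lambda_j/p$ in~\eqref{eq:eig}. For the upper bound, data processing and the fact that conditioning reduces entropy give
\[
h(\bU)=I(\bU;\bV)+h(\bU-\bV\mid\bV)\le I(\bX;\bV)+h(\bU-\bV).
\]
Now $\E\|\bU-\bV\|^2\le N(\delta+p)$, and the white Gaussian law maximizes entropy for a given second moment. Hence $h(\bU-\bV)-h(\bZ)\le\frac N2\log(1+\delta/p)\le N\delta/(2p)$.
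\end{proof}

We can now prove the main result.

\begin{prop}\label{prop:main}
For each $D\in(0,1)$ there is a constant $C$, depending only on $\rho$ and $D$, such that for every $N\ge1$ the rates~\eqref{eq:rates} satisfy
\[
\sum_{k=1}^NR_k=S_N(D)\le C,\qquad \max_kR_k\le\frac{C}{ND}.
\]
In particular, for every $D_{net}>0$ and all large $N$, the scheme meets~\eqref{eq:goal} with a sum rate bounded independently of $N$ and with every rate $O(1/N)$.
\end{prop}

\begin{proof}
Choose an integer $K$ such that $\E(X(s)-X(t))^2\le D/8$ whenever $|s-t|\le1/K$. Choose a scalar quantizer $Q$ with finitely many levels, say $L$, whose mean square error on a standard Gaussian is at most $D/8$. Round both the position and the value of each sample:
\[
V_k=Q\big(X(\lceil Ks_k\rceil/K)\big).
\]
By the triangle inequality, $\E(X_k-V_k)^2\le D/2$. Whatever $N$ is, the vector $\bV$ takes at most $L^K$ values, so $I(\bX;\bV)\le K\log L$. Lemma~\ref{lem:absorb} gives
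\[
S_N(D)\le K\log L+\tfrac12S_N(D),
\]
and we may take $C=2K\log L$. By~\eqref{eq:rates} and~\eqref{eq:sandwich}, $R_k\le1/(2p)\le C/(ND)$.

For the last assertion, fix $D<\min(D_{net},1)$. Apply Theorem~\ref{thm:bt} with $\epsilon=1/N$, and then~\eqref{eq:interp}.
\end{proof}

In~\cite{klxl} the scheme is run at a sample distortion $D'(N)$ that tends to $D_{net}$. Since $S_N$ is decreasing, Proposition~\ref{prop:main} covers that choice too. The linear growth of the noise variance, which is the starting point of the proof there, comes out here as a consequence: $p\ge ND/(2C)$.

\section{Comparison with a reference scheme}\label{sec:ref}

An encoder that sees all $N$ samples needs, at sample distortion $\delta$, the rate
\[
R_N^c(\delta)=\inf\big\{I(\bX;\bV):\ \E\|\bX-\bV\|^2\le N\delta\big\}.
\]
Section~3 of~\cite{klxl} shows that distributed coding exceeds centralized coding by a bounded amount. Boundedness already follows from Proposition~\ref{prop:main}, because rates are nonnegative. Lemma~\ref{lem:absorb} also gives a comparison whose constant does not depend on the field.

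\begin{cor}\label{cor:ratio}
For all $N$ and all $0<\delta<D<1$,
\[
R_N^c(D)\le S_N(D)\le\frac{D}{D-\delta}\,R_N^c(\delta).
\]
In particular, $S_N(D)\le2R_N^c(D/2)$.
\end{cor}

\begin{proof}
For the first inequality, take $\bV=\E[\bX\mid\bU]$ and use data processing. For the second, rearrange the conclusion of Lemma~\ref{lem:absorb} and take the infimum over $\bV$, with $\bZ$ drawn independently of $(\bX,\bV)$.
\end{proof}

Proposition~1 of~\cite{klxl} does not specify a constant. Its proof produces $1/(2\theta^2)$, where $\theta>0$ is chosen so that, with $r=\rho(\theta)$,
\begin{equation}\label{eq:theta}
\rho(\tau)\ge r>0\ \text{ for }0\le\tau\le\theta,\qquad \frac{r^2}{1+\theta}\ge1-D .
\end{equation}
A better choice of $\bV$ improves the order of this bound in $\theta$.

\begin{cor}\label{cor:theta}
If $0<D<1$ and~\eqref{eq:theta} holds, then for every $N$
\[
S_N(D)\le\frac12\Big(1+\frac1{\sqrt{1-D}}\Big)\Big\lceil\frac1\theta\Big\rceil\log\Big(2+\frac2\theta\Big).
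\]
\end{cor}

\begin{proof}
Put $\beta=(1+\theta)^{-1/2}$ and divide $[0,1]$ into $\lceil1/\theta\rceil$ equal intervals. In an interval that contains sensors, let $Y$ be the mean of their samples. Its variance $v$ is an average of correlations, so $v\ge r$. For all these sensors set $V_k=\hat Y=\beta Y+W$, where $W\sim\mathcal N(0,\beta(1-\beta)v)$ is drawn independently for each interval. The average of $\E(X_k-V_k)^2$ over these sensors is
\[
(1-v)+\E(Y-\hat Y)^2=1-\beta v\le1-\sqrt{1-D}=:\delta<D .
\]
Also $I(Y;\hat Y)=\frac12\log\frac1{1-\beta}\le\frac12\log(2+2/\theta)$. The noises $W$ are independent, so $I(\bX;\bV)$ is at most the sum of these informations over the intervals. Finally, apply Corollary~\ref{cor:ratio} with $D/(D-\delta)=1+1/\sqrt{1-D}$.
\end{proof}

When $D\le0.1$, condition~\eqref{eq:theta} forces $\theta\le1/9$. The ratio of this bound to $1/(2\theta^2)$ is then at most $2.06\cdot\frac{10}{9}\cdot\frac{\log20}{9}<1$. For large $D$ the constant of~\cite{klxl} can be the smaller of the two.

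\section{Point-to-point coding}\label{sec:p2p}

If one asks only for some scheme with bounded sum rate, Theorem~\ref{thm:bt} can be avoided by letting the sensors take turns. This idea is from~\cite[Section~4]{klxl}. We record a short version, which also shows that the value $1/(2\theta^2)$ is achievable for every $\theta\le1$ satisfying~\eqref{eq:theta}.

\begin{prop}\label{prop:p2p}
Let $0<\theta\le1$, and suppose that $\rho\ge r>0$ on $[0,\theta]$. Suppose that a code of blocklength $m'$ and rate $R$ has mean square error $d\le1$ on an i.i.d.\ standard Gaussian source. Then for every $N$ there is a code of blocklength $m=m'\lceil\theta N\rceil$ with
\[
\max_kR_k\le\frac{R}{\theta N},\qquad J'(m)\le1-r^2(1-d).
\]
\end{prop}

\begin{proof}
Put $n=\lceil\theta N\rceil\le N$. Sensor $j$ is active at the times $i\equiv j\pmod n$, and applies the given code to its samples from those times. Its rate is $R/n$.

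For each $k$, fix $n$ consecutive sensors that include sensor $k$. They all lie within $\theta$ of $s_k$, and exactly one of them, say $j$, is active at a given time. Estimate $X_k$ by $a\hat X_j$, where $a=\rho(s_k-s_j)\ge r$ and $\hat X_j$ is the decoded sample. The residual $X_k-aX_j$ is uncorrelated with all samples of sensor $j$, and hence independent of them. Averaged over the active times of $j$, the mean square error is therefore $1-a^2+a^2d\le1-r^2(1-d)$.
\end{proof}

By continuity we may take $r$ close to $1$, and a scalar quantizer ($m'=1$) makes $d$ as small as we please. Repeating the resulting code over long blocks and using~\eqref{eq:interp} gives~\eqref{eq:goal} for large $N$, with bounded sum rate and with no coding theorem. Alternatively, the Gaussian rate-distortion theorem~\cite{ct} provides a code with $d\le\theta/(1+\theta)$ at any rate above $\frac12\log(1+1/\theta)$, and so at rate $R=1/(2\theta)$. Under~\eqref{eq:theta}, this gives sample distortion at most $D$ and sum rate at most $1/(2\theta^2)$.

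\section{Numerical examples}\label{sec:num}

The table treats the two fields considered in~\cite{klxl}, at sample distortion $D=0.1$. The middle column is the smallest value of $1/(2\theta^2)$ permitted by~\eqref{eq:theta}, rounded down. The last column is the bound of Corollary~\ref{cor:theta}, rounded up. Both are in nats, and both are upper estimates rather than values of $S_N(D)$.

\begin{center}
\begin{tabular}{lcc}
\hline
$\rho(\tau)$ & $1/(2\theta^2)$ & Corollary~\ref{cor:theta}\\
\hline
$\sin(\pi\tau)/(\pi\tau)$ & $69$ & $41$ \ (with $\theta=0.084$)\\
$e^{-|\tau|}$ & $400$ & $122$ \ (with $\theta=0.035$)\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

The proof separates the coding from the geometry. Lemma~\ref{lem:absorb} uses nothing about the samples except that they are jointly Gaussian, and it bounds the distributed rate by twice the cost of any description at half the distortion. The field enters only through the existence of one finite description that serves all $N$, and mean-square continuity supplies it.

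\end{document}
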